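# Optimality conditions and the query complexity of convex families of programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that optimality conditions which are necessary and sufficient on a known convex family of objectives lead to minimization methods that use few queries. The objectives themselves need not be convex. Suppose that the feasible set is finite and that $N$ linear queries are available, including all function values. If optimality of any given point can be decided with $C\ge1$ adaptive queries, then a minimizer can be found with $O(C^8\log^9N)$ queries, whatever the dimension of the answers. For a compact feasible set in a Banach space, Lipschitz objectives and a stable optimality condition, the bound is polynomial in the metric entropy of the set. This covers KKT-invex infinite programming problems of every order with known constraints, Lipschitz derivatives and a common bounded kernel that satisfies a tangency condition. Only queries are counted, not arithmetic operations.

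**Keywords** Infinite programming · KKT-invexity · Optimality conditions · Query complexity

## 1 Introduction

Consider the problem

$$
\begin{aligned}
&\text{minimize } f(x)\\
&\text{subject to } g_\alpha(x)\le 0,\ \alpha\in A,\qquad h_\beta(x)=0,\ \beta\in B,
\end{aligned}\tag{IP}
$$

on a real Banach space $X$, and denote its feasible set by $F$.

Invexity was introduced by Hanson [8]. Martin [13] showed that a weaker notion, KKT-invexity, characterizes the problems whose Karush–Kuhn–Tucker points are all optimal, and Ivanov [10] obtained the second order analogue. De Oliveira, dos Santos, Osuna-Gómez and Rojas-Medar [16] proved characterizations of both kinds for (IP). These theorems tell us when a minimizer can be *recognized* from local information. We ask whether it can then be *found*.

In general it cannot be found quickly. Aldous [1] showed that minimizing functions on the hypercube with a unique local minimizer requires exponentially many evaluations. The theory of invexity has a further feature, however: the objectives that are invex with respect to a given kernel form a convex set. We prove that convexity of the family turns recognition into minimization. The family and the feasible set are known to our algorithms, and the objective is accessed through linear queries.

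- On a finite feasible set, finding a minimizer and recognizing one have the same query complexity, up to a polynomial in that complexity and in the logarithm of the number of available queries (Theorem 2). The recognition procedure is arbitrary and may be adaptive.
- On a graph with $N$ vertices, a convex family whose local minimizers are global can be minimized by inspecting $O(\log^9N)$ neighborhoods, regardless of the degrees (Corollary 1).
- For Lipschitz objectives on a compact feasible set, a stable optimality condition gives a bound polynomial in the metric entropy (Theorem 3). This applies to (IP) when the objectives have Lipschitz derivatives and share a bounded kernel, of any order, that is tangent to $F$ (Theorem 4). The size of the kernel enters only through the scale at which the entropy is measured.

Let us describe the closest earlier work. For convex objectives on $\mathbb R^n$, cutting plane methods use a number of queries polynomial in $n$ and $\log(1/\varepsilon)$; see Nemirovsky and Yudin [15]. Rusciano [17] extended this to Hadamard manifolds by obtaining a centerpoint from Brouwer's theorem. Chen, Li and Yannakakis [5] used a related argument for contractions. Emamjomeh-Zadeh, Kempe and Singhal [7] studied search in graphs when each answer points along a shortest path to the target. Barik, Sra and Honorio [3] proved convergence rates for first order methods on invex problems under additional conditions. For linear objectives on $0/1$ polytopes, Schulz [18] showed that optimization and optimality testing are polynomial time equivalent.

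From [5, 17] we take the plan of using a fixed point theorem to show that many candidates can be discarded at once. There the fraction discarded is controlled by the dimension. That is of no use when the answers are infinite dimensional, as they are for (IP). Moreover, second order conditions allow solution sets that are not contractible, such as spheres.

We overcome both difficulties by working with probability distributions on minimizers and by selecting, continuously, a polylogarithmic number of query sets. The selection combines the random exponential shifts of Miller, Peng, Vladu and Xu [14] with sparse approximation by sampling, as in Althöfer [2]. We also use the fact that data certifying one minimizer determine function values at the others. Its proof adapts the perturbation argument behind Kuiper's codimension bound for tight immersions [12].

To our knowledge, the resulting bounds are new. We have not optimized the exponents, and in its own setting the bound of [17] is better. We make no claim about running time; see [6] for that separate question in the geodesically convex case.

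Section 2 fixes the model. Section 3 proves an elimination theorem from which all the results follow. Finite feasible sets are treated in Sect. 4, and compact feasible sets and KKT-invex problems in Sect. 5.

## 2 Preliminaries

Let $E$ be a vector space of real functions on a set containing $F$, and let $\mathcal K\subset E$ be nonempty and convex. A *query* $p$ is a linear map $J_p$ from $E$ to a normed space, and $J_pf$ is the *answer* given by $f$. Algorithms are deterministic. They know $\mathcal K$ and $F$, choose each query as an arbitrary function of the previous answers, and must be correct for every $f\in\mathcal K$. The constants in our query bounds are absolute.

In Sects. 2–4 we fix a finite set $Q$ of queries and a nonempty finite set $V\subset F$. Each $v\in V$ is identified with a distinct query in $Q$ whose answer determines $f(v)$. Put

$$N=\max\{3,|Q|\},\qquad e_f(x)=f(x)-\min_V f .$$

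A *polytope* in $\mathcal K$ is the convex hull of finitely many members of $\mathcal K$, with its finite dimensional topology.

Fix an integer $C\ge1$. A *label* is a nonempty set of at most $C$ queries. There are at most $N^C$ labels.

**Definition 1** A *test at* $x\in V$ is an adaptive procedure that makes exactly $C$ queries, the first being $x$, and then accepts or rejects. It is defined for arbitrary answers. A run of the test is *$\tau$-close to* $f$ if, for each query $p$ made, the answer received is within $\tau$ of $J_pf$.

**Definition 2** Given a polytope $\mathcal P$ and $\sigma>0$, a label $w$ *sees* $v\in V$ if $|f(v)-g(v)|\le\sigma$ whenever $f,g\in\mathcal P$ give the same answers to all queries in $w$.

**Definition 3** A polytope $\mathcal P$ is *$(C,\varepsilon)$-testable* if there exist $\sigma,\tau>0$, a set $V_0\subset V$, and a map $Z$ with closed graph from $\mathcal P$ to the nonempty subsets of $V_0$, with the following properties.

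- (T1) For each $H\in\mathcal P$, we have $e_H\le\sigma$ on $Z(H)$, and some label sees all the points of $Z(H)$.
- (T2) At each $x\in V_0$ there is a test such that every run $\tau$-close to some $f\in\mathcal P$ accepts if $e_f(x)\le4\sigma$ and rejects if $e_f(x)>\varepsilon$.

No uniformity of $\sigma$ or $\tau$ with respect to $\mathcal P$ will be needed.

We write $\Delta(I)$ for the simplex of probability vectors on a finite set $I$. We use two classical results.

- *Kakutani's theorem* [11]: a correspondence from a simplex to itself with closed graph and nonempty convex values has a fixed point.
- *Hoeffding's inequality* [9]: the mean of $\nu$ independent variables with values in $[0,1]$ differs from its expectation by more than $a$ with probability at most $2e^{-2\nu a^2}$.

## 3 An elimination theorem

**Theorem 1** *Let $\varepsilon\ge0$. Suppose that every polytope in $\mathcal K$ is $(C,\varepsilon')$-testable for every $\varepsilon'>\varepsilon$. Then there is an algorithm that finds $x\in V$ with $e_f(x)\le\varepsilon$ using $O(C^8\ln^9N)$ queries.*

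### 3.1 Two selection lemmas

Let $\mathcal W$ be the set of labels, and put

$$
R=N^C,\qquad \beta=3\ln R,\qquad \nu=\lceil\beta^2\ln R\rceil,\qquad m=\lceil e^3(\nu+1)\ln N\rceil .
$$

Thus $m=O(C^3\ln^4N)$. Define

$$
\mathcal U=\{u\in[0,1]^{\mathcal W}:\ \max_w u_w=1,\ u\text{ has at most }m\text{ nonzero coordinates}\},
$$

with distances measured in the maximum norm $|\cdot|$.

**Lemma 1** *Let $\emptyset\ne V_0\subset V$, and let $M$ be a $0/1$ matrix with rows indexed by $\mathcal W$ and columns by $V_0$. There is a continuous map $u:\Delta(V_0)\to\mathcal U$ with the following property. If $\max_w(Mk)_w=1$, then $(Mk)_w>0$ for every $w$ with $u_w(k)>0$.*

*Proof* Let $\xi_w$ be independent exponential variables of mean one. Set

$$
y_w(k)=\beta(Mk)_w+\xi_w,\qquad u_w(k)=\Big(1+y_w(k)-\max_{w'}y_{w'}(k)\Big)_+ .
$$

The map $u$ is continuous, and its largest coordinate is $1$.

With probability at least $1-1/R\ge2/3$, all the $\xi_w$ are at most $2\ln R$. On this event, if $\max Mk=1$ and $u_w(k)>0$, then

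$$\beta(Mk)_w>\beta-1-2\ln R\ge0 .$$

It remains to bound the number of nonzero coordinates.

Call $k$ *crowded* if more than $m$ indices satisfy $y_w(k)>\max y(k)-3$. We claim that a fixed $k$ is crowded with probability at most $(1-e^{-3})^m$. We may assume $|\mathcal W|>m$. Condition on the set $I$ of indices of the $m$ largest values and on all the other values, and let $\theta$ be the largest of the latter. The variables $y_w(k)$, $w\in I$, are then independent. Each is distributed as $\max\{\theta,\beta(Mk)_w\}$ plus an exponential variable of mean one. If $k$ is crowded, all of them are less than $\theta+3$. This proves the claim.

There are at most $N^\nu$ empirical distributions of $\nu$ points of $V_0$. The probability that one of them is crowded is at most

$$N^\nu\exp(-me^{-3})\le 1/N\le1/3 .$$

We may therefore fix $\xi$ such that $\max_w\xi_w\le2\ln R$ and no such empirical distribution is crowded.

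Now let $k$ be arbitrary. Sample $\nu$ independent points from $k$, and let $\hat k$ be their empirical distribution. By Hoeffding's inequality, the probability that some coordinate of $M\hat k-Mk$ exceeds $1/\beta$ in absolute value is at most $2Re^{-2\nu/\beta^2}\le2/R<1$. So some $\hat k$ satisfies $|y_w(\hat k)-y_w(k)|\le1$ for all $w$. If $u_w(k)>0$, then $y_w(\hat k)>\max y(\hat k)-3$. At most $m$ indices have this property. □

**Lemma 2** *For every $\theta>0$ there are a finite set $D\subset\mathcal U$ and continuous functions $\lambda_a:\mathcal U\to[0,1]$, $a\in D$, such that, for every $u\in\mathcal U$, the largest $\lambda_a(u)$ equals $1$, at most $m$ of them are nonzero, and $\lambda_a(u)=0$ if $|u-a|>\theta$.*

*Proof* The set $\mathcal U$ is a union of faces of a cube, each of dimension at most $m-1$. Take a triangulation of mesh at most $\theta$, let $D$ be its vertex set, and divide the barycentric coordinates by their maximum. □

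### 3.2 Discarding candidates

Suppose that a sequence of queries has been answered. We say that $y\in V$ *survives* if some $g\in\mathcal K$ gives these answers and satisfies

$$g(y)<g(x)-\varepsilon\quad\text{for every }x\in V\text{ in the sequence.}$$

Otherwise $y$ is *eliminated*. In that case the unknown objective satisfies $f(x)\le f(y)+\varepsilon$ at some queried point $x$.

**Proposition 1** *Assume the hypothesis of Theorem 1, and put $r=(C+1)m$. For every nonempty $S\subset V$ there is an adaptive procedure that makes at most $2Cm$ queries and always eliminates at least $|S|/r$ points of $S$.*

*Proof* Suppose that there is no such procedure.

*Step 1: an adversary.* By backward induction on the number of remaining queries, there is a strategy for answering up to $2Cm$ queries that always remains consistent with some member of $\mathcal K$ and eliminates fewer than $|S|/r$ points of $S$. For each query sequence $\pi$ of length at most $2Cm$, choose $f_\pi\in\mathcal K$ giving the answers of this strategy. Then

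$$
J_pf_{\pi'}=J_pf_\pi\qquad\text{if }\pi'\text{ extends }\pi\text{ and }p\text{ occurs in }\pi. \tag{1}
$$

For each $y\in S$ that survives $\pi$, choose a function $g_{\pi,y}$ witnessing this. Only finitely many functions have been chosen. Hence there is $\varepsilon'>\varepsilon$ such that

$$
g_{\pi,y}(y)<g_{\pi,y}(x)-\varepsilon'\qquad\text{for all }x\in V\text{ occurring in }\pi. \tag{2}
$$

Let $\mathcal P$ be the convex hull of all the $f_\pi$ and $g_{\pi,y}$. It is $(C,\varepsilon')$-testable. Fix the corresponding $\sigma,\tau,V_0,Z$ and tests.

*Step 2: running the tests on mixtures.* For $j=0,\dots,C$ we construct query sequences $\pi_j(u,b)$, where $u\in\mathcal U$ and $0\le b<1/2$, and put

$$H^j_u=2\int_0^{1/2}f_{\pi_j(u,b)}\,db\ \in\mathcal P .$$

The sequence $\pi_j(u,b)$ will be determined by comparing $b$ with finitely many continuous functions of $u$. Consequently $u\mapsto H^j_u$ will be continuous, and hence uniformly continuous.

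We also assign to every $a\in\mathcal U$ a *state* $s_j(a)$, with no continuity requirement. It consists of a label $w$, a point $x\in V_0$, and the first $j$ queries and answers of a run of the test at $x$. We arrange that, for some $\theta_j>0$, the state $s_j(a)$ has the following properties whenever $|u-a|\le\theta_j$.

- (a) We have $u_w\ge1/2$. If $w$ sees some point of $V_0$, then it sees $x$, and $H^0_u(x)\le H^0_u(v)+\sigma$ for every $v\in V_0$ that it sees.
- (b) Each recorded query $p$ occurs in $\pi_j(u,b)$ for all $b$, and its recorded answer is within $\tau$ of $J_pH^j_u$.

Let $\pi_0(u,b)$ list, in a fixed order, the queries belonging to the labels $w$ with $u_w>b$. To define $s_0(a)$, choose $w$ with $a_w=1$, and let $x$ minimize $H^0_a$ among the points of $V_0$ seen by $w$. If there are none, take any $x\in V_0$. By uniform continuity, (a) holds for a sufficiently small $\theta_0$. Property (b) is vacuous.

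Suppose that the construction is done for some $j<C$. Apply Lemma 2 with $\theta=\theta_j/2$. For $a\in D$, let $p_a$ be the next query of the run recorded in $s_j(a)$. Obtain $\pi_{j+1}(u,b)$ by appending to $\pi_j(u,b)$, in a fixed order, the queries $p_a$ with $\lambda_a(u)>b$. This defines $H^{j+1}$.

Given $a'\in\mathcal U$, choose $a\in D$ with $\lambda_a(a')=1$. Let $s_{j+1}(a')$ be the state $s_j(a)$ extended by the query $p_a$ and the answer $J_{p_a}H^{j+1}_{a'}$. Choose $\theta_{j+1}\le\theta_j/2$ so small that $|u-a'|\le\theta_{j+1}$ implies

$$
\max_{a\in D}|\lambda_a(u)-\lambda_a(a')|\le\tfrac12,\qquad
\max_{p\in Q}\|J_p(H^{j+1}_u-H^{j+1}_{a'})\|\le\tau .
$$

For such $u$, and for the point $a$ chosen for $a'$, we have $|u-a|\le\theta_j$. Thus (a) is inherited. So is (b) for each old query $p$, because (1) gives $J_pH^{j+1}_u=J_pH^j_u$. Finally, $\lambda_a(u)\ge1/2$, so (b) holds for the new query too. This completes the induction.

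Write $\pi=\pi_C$ and $H_u=H^C_u$. Each $\pi(u,b)$ has length at most $mC+Cm$, so all the functions used above are defined. For fixed $u$, the sequence changes only when $b$ crosses one of at most $(C+1)(m-1)$ thresholds. It therefore takes at most $r$ different values.

*Step 3: a fixed point.* Let $M_{wv}=1$ if $w$ sees $v\in V_0$, and $M_{wv}=0$ otherwise. Take the map $u(\cdot)$ of Lemma 1. Kakutani's theorem applies to

$$k\longmapsto\Delta\big(Z(H_{u(k)})\big)\subset\Delta(V_0).$$

Let $k$ be a fixed point, and put $u=u(k)$ and $H=H_u$. Let $w$ and $x$ be the label and the point in the state $s_C(u)$.

By (T1), some label sees the whole support of $k$, so $\max Mk=1$. Since $u_w>0$, Lemma 1 shows that $w$ sees some $v\in Z(H)$. By (a), it also sees $x$.

For every $b$, the queries of $w$ occur in $\pi_0(u,b)$. By (1), the functions $f_{\pi(u,b)}$ and $f_{\pi_0(u,b)}$ answer them in the same way. Hence $H$ and $H^0_u$ differ by at most $\sigma$ at $x$ and at $v$. Using (a), we get

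$$H(x)\le H^0_u(x)+\sigma\le H^0_u(v)+2\sigma\le H(v)+3\sigma .$$

Thus $e_H(x)\le4\sigma$ by (T1). The complete run recorded in $s_C(u)$ is $\tau$-close to $H$ by (b). By (T2), it accepts.

*Step 4: a common survivor.* There are at most $r$ sequences $\pi(u,b)$, and each eliminates fewer than $|S|/r$ points of $S$. So some $y\in S$ survives all of them. Define

$$\widetilde H=2\int_0^{1/2}g_{\pi(u,b),y}\,db\ \in\mathcal P .$$

Every recorded query occurs in all these sequences, so $\widetilde H$ and $H$ give it the same answer. The recorded run is therefore $\tau$-close to $\widetilde H$ as well. Its first query is $x$, so (2) yields $\widetilde H(y)<\widetilde H(x)-\varepsilon'$. By (T2), the run rejects. This contradicts Step 3. □

*Proof of Theorem 1* Start with $S=V$. Run the procedure of Proposition 1, remove the eliminated points from $S$, and repeat. Each repetition multiplies $|S|$ by at most $1-1/r$, so $S$ is empty after at most $r\ln N+1$ repetitions.

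Return the queried point $x\in V$ with the least value. Every $y\in V$ has been eliminated, so $f(x)\le f(y)+\varepsilon$. The number of queries is at most $2Cm(r\ln N+1)=O(C^8\ln^9N)$. □

## 4 Finite feasible sets

In this section $F=V$. Let $c(\mathcal K)$ be the least integer such that, for each $x\in V$, some algorithm decides with that many queries whether $x$ minimizes $f$. Let $t(\mathcal K)$ be the least number of queries with which an algorithm can always find an exact minimizer.

**Theorem 2** *For every nonempty convex family $\mathcal K$,*

$$c(\mathcal K)-2\ \le\ t(\mathcal K)\ \le\ O\big((c(\mathcal K)+1)^8\ln^9N\big).$$

*Proof* For the first inequality, find a minimizer and compare its value with $f(x)$.

For the second, put $C=c(\mathcal K)+1$. We may assume that the decision algorithm for $x$ makes exactly $C$ queries, beginning with $x$. By Theorem 1, it suffices to show that every polytope $\mathcal P\subset\mathcal K$ is $(C,\varepsilon')$-testable for every $\varepsilon'>0$. Let $\mathcal A$ be the affine hull of $\mathcal P$, with a Euclidean metric. Interiors and balls are taken in $\mathcal A$.

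*Choice of constants.* The closed sets $\mathcal P_x=\{f\in\mathcal P:e_f(x)=0\}$ cover $\mathcal P$. Let $V_0$ consist of those $x$ for which $\mathcal P_x$ has nonempty interior. The sets $\mathcal P_x$, $x\in V_0$, still cover $\mathcal P$, since their union is closed and dense.

For $x\in V_0$, choose a closed ball $B(\varphi_x,2\rho)\subset\mathcal P_x$, with $\rho>0$ independent of $x$. Each affine function $\varphi\mapsto\varphi(v)-\varphi(x)$ is nonnegative on this ball. Hence there is $\gamma>0$ such that each of these finitely many functions is either a nonnegative constant on $\mathcal A$, or at least $\gamma$ on $B(\varphi_x,\rho)$.

Let $\Gamma$ bound the oscillation on $V$ of the members of $\mathcal P$. Choose $s\in(0,1)$ with $s\Gamma/(1-s)\le\varepsilon'$, and put $\sigma=s\gamma/4$.

*Verification of (T1).* Fix an interior point $f^\circ$ of $\mathcal P$ and a small $\zeta>0$. For $H\in\mathcal P$, put $\Phi=(1-\zeta)H+\zeta f^\circ$, and let $Z(H)$ consist of the points of $V_0$ that minimize $\Phi$ on $V$. This map has nonempty values and closed graph. If $\zeta$ is small enough, then $e_H\le\sigma$ on $Z(H)$ for all $H$.

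Take $x_0\in Z(H)$, and let $w$ be the set of queries that the decision algorithm for $x_0$ makes on $\Phi$. Suppose that $f,g\in\mathcal P$ give the same answers on $w$. Since $\Phi$ is interior, $\Phi\pm a(f-g)\in\mathcal P$ for small $a>0$. Both functions produce the same run as $\Phi$, so $x_0$ minimizes both. For $v\in Z(H)$ we have $\Phi(v)=\Phi(x_0)$, and it follows that

$$(f-g)(v)=(f-g)(x_0)=0 .$$

Thus $w$ sees all of $Z(H)$.

*Verification of (T2).* The test at $x\in V_0$ simulates the decision algorithm on $f^s=(1-s)f+s\varphi_x$. When it receives an answer $a$ to a query $p$, it forms $(1-s)a+sJ_p\varphi_x$. It then corrects this vector to a nearest point of $J_p(\mathcal A')$, where $\mathcal A'\subset\mathcal A$ is the affine subspace consistent with the earlier corrected answers. The corrected answer is passed to the decision algorithm. Wherever that algorithm is undefined, the test is completed arbitrarily.

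We claim that, on a run $\tau$-close to $f\in\mathcal P$, the corrected answers are the exact answers of some $\hat f\in\mathcal A$ with $\|\hat f-f^s\|\le\Lambda\tau$. Here $\Lambda$ depends only on $\mathcal A$, $Q$ and $C$.

Indeed, start with $f_0=f^s$. Suppose that $f_j$ matches the first $j$ corrected answers and that $\|f_j-f^s\|\le\Lambda_j\tau$. The next corrected answer is within $2(1+\|J_p\|\Lambda_j)\tau$ of $J_pf_j$, where the norm of $J_p$ is taken on the direction space of $\mathcal A$. The restriction of $J_p$ to the direction space of $\mathcal A'$ has a bounded right inverse on its range, and only finitely many such restrictions occur. Applying this inverse gives $f_{j+1}$ and proves the claim.

Choose $\tau>0$ with $\Lambda\tau\le s\rho$. Then $\hat f=(1-s)f+s\varphi$ with $\varphi\in B(\varphi_x,\rho)$. In particular $\hat f\in\mathcal K$, and the test accepts exactly when $x$ minimizes $\hat f$.

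If $e_f(x)\le4\sigma$, each difference $\hat f(v)-\hat f(x)$ is either a nonnegative constant on $\mathcal A$ or at least $-4\sigma+s\gamma=0$. So the test accepts. Conversely, if it accepts, then $(1-s)e_f(x)\le s\Gamma$, whence $e_f(x)\le\varepsilon'$. □

**Remark 1** Consider convex families of functions on $\{1,\dots,k\}^n$, accessed through their values. Theorem 2 says that they can be minimized with a number of evaluations polynomial in $n\log k$ if, and only if, optimality can be decided with such a number.

**Corollary 1** *Let $V$ be the vertex set of a graph with $N\ge3$ vertices and maximum degree $d$. Let $\mathcal K\subset\mathbb R^V$ be a nonempty convex family. Suppose that, for every $f\in\mathcal K$, a vertex whose value does not exceed those of its neighbors is a global minimizer. Then a minimizer can be found by reading $f$ on $O(\ln^9N)$ closed neighborhoods, and hence with $O((d+1)\ln^9N)$ evaluations.*

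*Proof* Let $J_vf$ be the restriction of $f$ to the closed neighborhood of $v$. Then $c(\mathcal K)\le1$, and Theorem 2 applies. □

**Example 1** Convexity of the family cannot be omitted. Let $\mathcal K$ consist of the functions equal to $-1$ at one point of $V$ and to $0$ elsewhere. One evaluation decides optimality, but finding the minimizer takes $|V|-1$ evaluations.

## 5 Compact feasible sets

From now on, $F$ is a nonempty compact subset of $X$. We write

$$\operatorname{gap}_f(x)=f(x)-\min_Ff .$$

Let $N(\delta)$ be the larger of $3$ and the least number of closed balls of radius $\delta$, centered in $F$, that cover $F$.

### 5.1 Stable optimality conditions

Suppose that each $x\in F$ carries a query $J_x$ whose answer determines $f(x)$, and a seminorm $|\cdot|_x$ on $E$. Let $L>0$, $K\ge1$ and $0<\rho\le\infty$. Let $\Omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Omega(0)=0$. We impose the following hypotheses for all $f,g\in\mathcal K$ and $x,w\in F$.

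- (H1) $f$ is $L$-Lipschitz on $F$.
- (H2) If $J_wf=J_wg$ and $\|x-w\|\le\rho$, then $|f-g|_x\le2L\|x-w\|$.
- (H3) $\operatorname{gap}_f(x)\le\Omega(\operatorname{gap}_g(x))+K|f-g|_x$.

Hypothesis (H3) says that the data at $x$ decide the optimality of $x$ in a stable way.

**Theorem 3** *Let $\mathcal K$ be convex and suppose that (H1)–(H3) hold. For every finite $\delta\in(0,\rho]$ there is an algorithm that makes $O(\ln^9N(\delta))$ queries and returns $x\in F$ with*

$$\operatorname{gap}_f(x)\le\Omega(30KL\delta)+L\delta .$$

*Proof* Let $Q=V$ be the set of centers of a least covering by balls of radius $\delta$. Take $C=1$ and $\sigma=6KL\delta$. We have

$$e_f\le\operatorname{gap}_f\le e_f+L\delta\quad\text{on }V.$$

By Theorem 1, it suffices to show that every polytope $\mathcal P\subset\mathcal K$ is $(1,\varepsilon')$-testable for each $\varepsilon'>\Omega(5\sigma)$. We take $V_0=V$.

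Fix $f^\circ$ in the relative interior of $\mathcal P$. For $H\in\mathcal P$, put $\Phi=(1-\zeta)H+\zeta f^\circ$, where $\zeta>0$ is so small that $|\Phi-H|\le L\delta/2$ on $F$ for all $H$. Let $Z(H)$ consist of the points of $V$ within distance $\delta$ of a minimizer of $\Phi$ on $F$. Compactness of $F$ shows that $Z$ has nonempty values and closed graph. Also, $e_H\le2L\delta\le\sigma$ on $Z(H)$.

Choose a minimizer $z_0$ of $\Phi$ and a point $w\in V$ within $\delta$ of it. Let $v\in Z(H)$, and let $z$ be a minimizer within $\delta$ of $v$. Suppose that $f,g\in\mathcal P$ and $J_wf=J_wg$. For small $a>0$, the function $\Psi=\Phi+a(g-f)$ belongs to $\mathcal P$. By (H3) and (H2),

$$
a\big[(f-g)(z)-(f-g)(z_0)\big]=\Psi(z_0)-\Psi(z)\le\operatorname{gap}_\Psi(z_0)\le 2aKL\delta .
$$

The function $f-g$ is $2L$-Lipschitz and vanishes at $w$. Hence $(f-g)(v)\le(2K+4)L\delta\le\sigma$. Exchanging $f$ and $g$ shows that $\{w\}$ sees $v$. This proves (T1).

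The test at $x$ accepts if its answer is within $\tau$ of $J_xg$ for some $g\in\mathcal P$ with $\operatorname{gap}_g(x)\le5\sigma$. The acceptance requirement in (T2) then holds.

Suppose that the rejection requirement failed for arbitrarily small $\tau$. By compactness of $\mathcal P$, there would be $f,g\in\mathcal P$ with

$$J_xf=J_xg,\qquad \operatorname{gap}_g(x)\le5\sigma,\qquad \operatorname{gap}_f(x)\ge\varepsilon' .$$

But (H2) gives $|f-g|_x=0$, and then (H3) gives $\varepsilon'\le\Omega(5\sigma)$, a contradiction. Since $V$ is finite, one $\tau$ serves for all $x$. □

The first application requires no derivatives.

**Corollary 2** *Let $\mathcal K$ be a convex family of $L$-Lipschitz functions on $F$. Suppose that, for some $\kappa\ge1$ and $\rho>0$,*

$$\operatorname{gap}_f(x)\le\kappa\Big(f(x)-\min_{F\cap B(x,\rho)}f\Big)\qquad(f\in\mathcal K,\ x\in F),$$

*where balls are closed. Suppose that a query at $x$ returns the restriction of $f$ to $F\cap B(x,2\rho)$. Then, for every $\varepsilon>0$, a point with gap at most $\varepsilon$ can be found with $O(\ln^9N(\delta))$ queries, where $\delta=\min\{\rho,\varepsilon/(61\kappa^2L)\}$.*

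*Proof* Take $E=C(F)$, and let $|f|_x$ be the maximum of $|f|$ on $F\cap B(x,\rho)$. Then (H1) and (H2) hold, and (H3) holds with $\Omega(s)=\kappa s$ and $K=2\kappa$. Apply Theorem 3. □

### 5.2 KKT-invex problems

Let $U\subset X$ be an open convex set containing $F$, and let $q\ge1$. Denote by $\mathcal C_q(L)$ the set of $q$ times Fréchet differentiable functions $f:U\to\mathbb R$ such that $f,f',\dots,f^{(q)}$ are $L$-Lipschitz. A query at $x\in F$ returns $f(x),f'(x),\dots,f^{(q)}(x)$. Fix $\kappa\ge1$.

**Definition 4** A *kernel of order one and size $\kappa$* is a map $\eta:F\times F\to X$ such that $\|\eta(x,y)\|\le\kappa$ and $\eta(x,y)$ belongs to the contingent cone of $F$ at $x$. A function $f$ is *KKT-invex for this kernel* if

$$f(y)-f(x)\ge f'(x)\eta(x,y)\qquad(x,y\in F).$$

Under the Abadie constraint qualification, the contingent cone equals the cone defined by the linearized active constraints. Definition 4 is then [16, Definition 6] with a bounded kernel.

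**Definition 5** For $q\ge2$, a *kernel of order $q$ and size $\kappa$* assigns to each $(x,y)\in F\times F$ a nonempty finite list of arcs $\gamma(t)=x+td_1+\dots+t^qd_q$, $0\le t\le1$, contained in $U$, with

$$
\sum_{j=1}^q\|d_j\|\le\kappa,\qquad \operatorname{dist}(\gamma(t),F)\le\kappa t^{q+1}. \tag{3}
$$

Let $c_j(f)$ be the coefficient of $t^j$ in

$$
\sum_{i=1}^q\frac1{i!}\,f^{(i)}(x)\big(\gamma(t)-x,\dots,\gamma(t)-x\big), \tag{4}
$$

averaged over the list. A function $f$ is *KKT-invex for this kernel* if, for all $x,y\in F$,

$$c_j(f)\le0\quad(1\le j<q),\qquad c_q(f)\le f(y)-f(x).$$

**Remark 2** Take $q=2$ and the single arc with $d_1=\sqrt{2\omega}\,d$ and $d_2=\eta$. Then

$$c_2(f)=f'(x)\eta+\omega f''(x)(d,d),$$

and $c_1(f)\le0$ for a critical direction $d$. These are the conditions on the objective in [16, Definition 7].

Condition (3) is an additional assumption: it is a uniform form of second order feasibility. Suppose that $\eta$ and $\sqrt\omega\,d$ are bounded, the arcs lie in $U$, and the constraint functions belong to $\mathcal C_2(L)$. Suppose also that, on $U$, the distance to $F$ is at most a constant times the largest constraint violation. If, besides the conditions of [16, Definition 7],

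$$g_\alpha'(x)\eta+\omega g_\alpha''(x)(d,d)\le g_\alpha(y)-g_\alpha(x)\qquad\text{for all }\alpha\in A,$$

then Taylor's formula bounds all violations along the arc by $O(t^3)$. So (3) holds for some $\kappa$.

**Theorem 4** *Suppose that the feasible set $F$ of (IP) is nonempty and compact. Fix a kernel of order $q\ge1$ and size $\kappa$. Let $0<\varepsilon\le L$ and*

$$\delta=\Big(\frac{\varepsilon}{60L\kappa^q}\Big)^{q+2}.$$

*There is an algorithm that, for every $f\in\mathcal C_q(L)$ that is KKT-invex for this kernel, finds a feasible point with gap at most $\varepsilon$ using $O(\ln^9N(\delta))$ queries. No continuity of the kernel is required.*

*Proof* The family $\mathcal K$ of these functions is convex. Put $|f|_x=\max_{1\le j\le q}\|f^{(j)}(x)\|$, so that $|f|_x\le L$ on $\mathcal K$. Hypotheses (H1) and (H2) hold with $\rho=\infty$. We show that (H3) holds with

$$K=2\kappa^q,\qquad\Omega(s)=5L\kappa^q(s/L)^{1/(q+1)} .$$

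Let $f,g\in\mathcal K$ and $x\in F$. Put $s=\operatorname{gap}_g(x)$, and let $y$ minimize $f$ on $F$.

*First order.* We use the penalization argument of Ekeland [4]. If $s>0$, let $z$ minimize $g+\sqrt{Ls}\,\|\cdot-x\|$ on $F$. If $s=0$, let $z=x$. In both cases $\|z-x\|\le\sqrt{s/L}$, and

$$g(z')\ge g(z)-\sqrt{Ls}\,\|z'-z\|\qquad(z'\in F).$$

Since $\eta(z,y)$ lies in the contingent cone at $z$, we obtain $g'(z)\eta(z,y)\ge-\kappa\sqrt{Ls}$. Also, $\|f'(z)-g'(z)\|\le|f-g|_x+2\sqrt{Ls}$. Therefore

$$
\operatorname{gap}_f(x)\le\sqrt{Ls}-f'(z)\eta(z,y)\le4\kappa\sqrt{Ls}+\kappa|f-g|_x ,
$$

which implies (H3).

*Order $q\ge2$.* Use the arcs assigned to $(x,y)$. The absolute values of the coefficients of (4) sum to at most $2\kappa^q|f|_x$. Applying this bound to $f-g$ gives

$$
\operatorname{gap}_f(x)\le-c_q(f)\le-c_q(g)+2\kappa^q|f-g|_x. \tag{5}
$$

For each arc, evaluate $g$ at a point of $F$ nearest to $\gamma(t)$. This value is at least $g(x)-s$. Replacing it by the expansion of $g(\gamma(t))$ up to order $q$ involves three errors:

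- passing to $\gamma(t)$ costs at most $L\kappa t^{q+1}$;
- the Taylor remainder is at most $L\kappa^{q+1}t^{q+1}$;
- the terms of (4) of degree greater than $q$ contribute at most $2L\kappa^qt^{q+1}$.

Averaging over the arcs, and using $c_j(g)\le0$ for $j<q$, we get

$$-s\le c_q(g)\,t^q+4L\kappa^{q+1}t^{q+1}\qquad(0<t\le1).$$

If $0<s\le L\kappa^{q+1}$, the choice $t=\kappa^{-1}(s/L)^{1/(q+1)}$ gives $-c_q(g)\le\Omega(s)$. For $s=0$, the same inequality follows by letting $t\downarrow0$. For $s>L\kappa^{q+1}$, it follows from $|c_q(g)|\le2L\kappa^q$. Together with (5), this proves (H3).

Finally, the choice of $\delta$ gives $\Omega(30KL\delta)\le\varepsilon/12$ and $L\delta\le\varepsilon/60$. The conclusion follows from Theorem 3. □

**Remark 3** If $X$ has dimension $n$ and $F$ lies in a ball of radius $R_0$, then $N(\delta)\le(3+2R_0/\delta)^n$. The bound of Theorem 4 is then polynomial in $n$, $q$ and $\log(\kappa L(2+R_0)/\varepsilon)$, although a single answer has $\binom{n+q}{q}$ entries.

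**Example 2** Theorem 4 also gives polylogarithmic bounds in infinite dimension. Let $X=\ell^2$, and suppose that the constraints of (IP) are continuous and include $x_j^2\le4^{-j}$ for all $j\ge1$. Then $F$ is compact. Rounding the first $O(\ln(1/\delta))$ coordinates shows that $\ln N(\delta)=O(\ln^2(1/\delta))$ for $\delta\le1/2$. For a fixed order and any kernel as above, the number of queries is therefore polynomial in $\log(2\kappa L/\varepsilon)$, however many further constraints are present.
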